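# Random Neural Networks Need Superlinear Width to Separate Euclidean Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random ReLU-layer can make $N$ well-separated points linearly separable, whatever their labels, with a number of neurons proportional to $N$. We ask whether this remains true when the points are inflated to balls of a small fixed radius $r$. It does not. For one layer with Gaussian weights and bounded uniform biases, we show that the worst-case width for $N$ balls in $\mathbb R^d$ is $d\cdot N^{1+\Theta(r^2)}$, for dimensions ranging from logarithmic to stretched exponential in $N$. The lower bound excludes all separating hyperplanes, however small their margin. Superlinear growth persists at every fixed depth, even if the earlier layers are arbitrarily wide. The main tool is a Riesz product inequality, which quantifies how large a linear combination of random neurons must be on average in order to keep its sign on a ball.

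**Keywords:** Random neural networks, hyperplane separation, robust memorization, Riesz products, noise stability

## 1. Introduction

A neural network with frozen random weights is useful for classification to the extent that it makes the classes linearly separable. Dirksen, Genzel, Jacques, and Stollenwerk (2022) studied the width needed for this. They begin with finite sets and then replace every point by a Euclidean ball of radius $r$. For $N$ balls in $\mathbb R^d$, their sufficient width is exponential in $r^2d$ and a large power of $N$. In the finite case, they point to the linear scaling known from memorization as evidence that this power can be improved.

The present article concerns the passage from points to balls. An *$(N,r,\delta)$-configuration* consists of $N$ closed balls of radius $r$ inside the unit ball $\mathbb B_2^d$, each labeled $\pm1$. The unions $\mathcal X^+$ and $\mathcal X^-$ of the two classes are required to be nonempty and at distance at least $\delta$.

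**Problem 1.** *Fix $\delta$ and a radius $r>0$ much smaller than $\delta$. Can a random network separate every $(N,r,\delta)$-configuration using a number of neurons per ball that does not grow with $N$? If not, how does the growth depend on $r$ and $d$?*

We use the network model of Dirksen et al., and write $\sigma(t)=\max\{t,0\}$.

**Definition 2.** A *random ReLU-layer* of width $n$ and maximal bias $\lambda$ is a map $\Phi(x)=\sqrt{2/n}\,\sigma(Wx+b)$. The rows $w_j$ of $W$ are standard Gaussian, the $b_j$ are uniform on $[-\lambda,\lambda]$, and all are independent.

A map $F$ *separates* a configuration if some function $\langle a,F(\cdot)\rangle+\tau$ is positive on $\mathcal X^+$ and negative on $\mathcal X^-$. It does so *with margin $\mu$* if, in addition, $\|a\|_2=1$ and this function has modulus at least $\mu$ on both classes.

Throughout, $r$, $\delta$, $\lambda$ and the depth are fixed. *With high probability* means with probability tending to one as $N\to\infty$, uniformly in the dimension, the widths and all other data.

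### 1.1 A First Obstruction: The Margin

The effect of the radius is easiest to see in the margin, where nothing needs to be assumed about the architecture.

**Theorem 3 (Arbitrary feature maps).** *There are absolute constants $c,C>0$ with the following property. Let $\delta\le 1/10$, $0<r\le1/20$ and $d\ge C\log N$. For every measurable random map $F:\mathbb B_2^d\to\mathbb B_2^n$, there is an $(N,r,\delta)$-configuration that, with high probability, $F$ does not separate with margin $N^{-1/2-cr^2}$.*

This does not answer Problem 1, because a narrow network might still separate the classes with a tiny margin. Most of our work goes into excluding that possibility.

### 1.2 The Width of One Layer

**Theorem 4 (One layer).** *There are absolute constants $c,C>0$ with the following property. Let $0<\delta\le1/10$ and $0<r\le\delta^2/8$. Let $\Phi:\mathbb R^d\to\mathbb R^n$ be a random ReLU-layer with maximal bias $\lambda>0$.*

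*(i) If*
$$n\ge d\cdot N^{1+66r^2/\delta^4},$$
*then $\Phi$ separates any given $(N,r,\delta)$-configuration with high probability, with margin $N^{-1/2-33r^2/\delta^4}$.*

*(ii) If $C\log N\le d\le\exp(N^{cr^2})$ and*
$$n\le d\cdot N^{1+cr^2},$$
*then there is an $(N,r,\delta)$-configuration that, with high probability, $\Phi$ does not separate.*

For fixed $\delta$, each ball therefore costs $d\cdot N^{\Theta(r^2)}$ neurons. The dimension enters only linearly, but every positive radius changes the exponent of $N$. In (i), the norm of $\Phi$ on $\mathbb B_2^d$ is bounded by a constant with high probability. Together with Theorem 3, this shows that the best possible normalized margin is $N^{-1/2-\Theta(r^2)}$.

### 1.3 Deep Networks

One might hope that preprocessing by very wide random layers restores linear scaling. This is not the case.

**Theorem 5 (Any fixed depth).** *Let $\delta\le1/10$, $0<r\le1/20$, $\lambda\ge0$ and $L\in\mathbb N$. There are $c',C'>0$, depending only on $r,\lambda,L$, with the following property. Let $F$ be a composition of $L$ independent random ReLU-layers with maximal biases at most $\lambda$. Suppose that $d$ and the first $L-1$ widths are at least $C'\log N$, and that the last width is at most $N^{1+c'}$. Then there is an $(N,r,\delta)$-configuration that, with high probability, $F$ does not separate.*

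### 1.4 Proof Strategy

The hard configurations have random labels and Gaussian centers in a subspace of dimension $O(\log N)$. Suppose that $f=\tau+\sum_j a_j\sigma(\langle w_j,\cdot\rangle+b_j)$ has the correct sign on every ball. We estimate its averages over the balls in two ways, ignoring logarithms for now.

First, polynomials of degree $c\log N$ form too small a space to fit random labels. Averaging over a ball damps all higher degrees by a factor $N^{-cr^2}$. A typical average is therefore at most $\|a\|_2\sqrt n\,N^{-1/2-cr^2}$.

Second, the kink of the ReLU gives each neuron a Fourier component of size $\omega^{-2}$ at frequency $\omega$. For $\omega\asymp\sqrt{\log n}$, the corresponding phases of any $cd/\log n$ neurons are almost independent. A Riesz product then moves all neurons simultaneously in the directions that work against the sign of $f$. To keep its sign, $f$ must have average at least $\sqrt d\,\|a\|_2$.

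Both estimates scale with $\|a\|_2$, so comparing them bounds $n$ without any margin assumption. For deep networks we prove a weaker form of the second estimate, which uses only that the earlier layers do not collapse or greatly stretch distances.

### 1.5 Related Literature

**Separation by random networks.** Ghosal, Mahankali, and Sun (2022) showed that one layer suffices for separation, with a width exponential in the squared mean width. Liu and Yang (2026) treat unions of convex cells with two layers. Their widths are linear in $d$, but the second is exponential in the number of cells of one class. They also prove a lower bound of order $d$ for a four-cell example. Theorem 4 determines the joint dependence on $d$ and $N$ for balls. We know of no earlier lower bound in this setting that is superlinear in $N$.

**Memorization and robustness.** Becchetti, Russo, and Skorupinski (2026) show that $O(N/\theta)$ bias-free random neurons fit arbitrary labels on $N$ points with projective angular separation $\theta$. Robust memorization with trained weights is studied by Egosi, Yehudai, and Shamir (2025). Bubeck and Sellke (2021) show that smooth interpolation of isoperimetric data with polynomially bounded weights needs about $Nd$ parameters. Bombari, Kiyani, and Mondelli (2023) show that minimum-norm random feature interpolants have large gradients. A large gradient does not force a sign change, so these results do not exclude separation.

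**Origins of the techniques.** Noise operators give related exponents in lower bounds for locality-sensitive hashing (Motwani, Naor, and Panigrahy, 2007; O'Donnell, Wu, and Zhou, 2014). The use of random labels goes back to Cover (1965). Riesz products are classical in the theory of lacunary series (Rudin, 1960). With the roles of weights and data exchanged, a related high-degree correlation argument appears in Bubeck, Eldan, Lee, and Mikulincer (2020). Our upper bound retains high Hermite degrees, as Panigrahi, Shetty, and Goyal (2020) do for finite data.

### 1.6 Overview and Notation

Section 2 states the main lower bound. Sections 3 and 4 develop the two estimates described above, and Section 5 combines them. Section 6 derives Theorems 3–5, including the upper bound.

We write $\|\cdot\|$ for the Euclidean norm and $\gamma$ for the standard normal density. Constants $c,C>0$ may change from line to line, and $N$ is always sufficiently large. We use the following standard facts, in which the constants are absolute.

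- **(F1)** If $g\in\mathbb R^m$ is standard Gaussian, then $\mathbb P(\|g\|>\sqrt m+t)\le e^{-t^2/2}$ and $\mathbb P(\|g\|^2<m/2)\le e^{-m/16}$.
- **(F2)** Let $w_1,\dots,w_n\in\mathbb R^d$ be independent standard Gaussians and $d\ge Cs\log(en)$. With probability at least $1-2e^{-cd}$, all $s$-sparse $\alpha$ satisfy $\frac12\|\alpha\|\le d^{-1/2}\|\sum_j\alpha_jw_j\|\le2\|\alpha\|$ (Foucart and Rauhut, 2013, Ch. 9).
- **(F3)** For independent uniform signs $y_l$ and a family of sets $S\subset[N]$ of VC dimension at most $D\ge1$, we have $\mathbb E\sup_S|\sum_{l\in S}y_l|\le C\sqrt{DN}$ (Vershynin, 2018, Sec. 8.3).
- **(F4)** Let $z_1,\dots,z_M$ have norms at most $R$ and mutual distances at least $\rho$. Then $\mathbb P(\max_i\langle g,z_i\rangle<c\rho\sqrt{\log M}-t)\le e^{-t^2/2R^2}$. This combines Sudakov's inequality with Gaussian concentration (Ledoux and Talagrand, 1991, Ch. 3).

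## 2. Main Non-Separation Result and Random Configurations

**Definition 6 (Random configuration).** Let $K\ge48$, $0<r\le1/20$ and $m=\lceil K\log N\rceil\le d$. Regard $\mathbb R^m$ as a coordinate subspace of $\mathbb R^d$, and put
$$x(g,g')=\frac{\sqrt{1-r^2}\,g+rg'}{4\sqrt m},\qquad g,g'\in\mathbb R^m.$$
Draw independent standard Gaussians $g_1,\dots,g_N\in\mathbb R^m$ and independent uniform signs $y_1,\dots,y_N$. The $l$-th ball $B_l\subset\mathbb R^d$ has radius $r$, center $c_l=x(g_l,0)$ and label $y_l$.

By (F1), with high probability all centers have norm at most $1/2$, their mutual distances are at least $\sqrt{1-r^2}/4$, and both labels occur. The balls then form an $(N,r,1/10)$-configuration. We work on this event without further mention.

Let $\nu_l$ be the law of $x(g_l,g')$, where $g'$ is standard Gaussian conditioned on $\|g'\|\le2\sqrt m$. It is supported within distance $r/2$ of $c_l$.

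**Theorem 7 (Main result).** *There are absolute constants $c,C>0$ such that each of the following holds with high probability, for maps drawn independently of the random configuration.*

*(i) Let $K=48$. A measurable random map $F:\mathbb B_2^d\to\mathbb B_2^n$ does not separate the configuration with margin $N^{-1/2-cr^2}$.*

*(ii) Let $K=48$ and $C\log N\le d\le\exp(N^{1/20})$. A random ReLU-layer with maximal bias $\lambda$ and width*
$$n\le\frac{d\,N^{1+cr^2}}{\log^{11}(dN)}$$
*does not separate the configuration.*

*(iii) For suitable $K$ and $c'>0$ depending only on $r,\lambda,L$, consider $L$ independent random ReLU-layers with maximal biases at most $\lambda$. If the first $L-1$ widths are at least $m$ and the last is at most $N^{1+c'}$, their composition does not separate the configuration.*

**Remark 8 (Scope).** The centers span only $O(\log N)$ dimensions, so the factor $d$ in (ii) comes entirely from the thickness of the balls. We do not obtain this factor in (iii), and we do not determine the constant in front of $r^2$. Parts (ii) and (iii) assume fixed maximal biases. The second-layer bias chosen by Dirksen et al. grows with $N$ and $d$, and for that choice only (i) applies, after normalization.

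## 3. Balancing Random Labels

The next result reweights the balls so that the two classes have almost the same mean feature vector.

**Proposition 9.** *There is $c_K\in(0,1]$, depending only on $K$, with the following property. Let $\phi:\mathbb R^m\to\mathbb R^n$ be a fixed measurable map with $V=\mathbb E\|\phi(g/(4\sqrt m))\|^2<\infty$, and put $\bar\phi_l=\int\phi\,d\nu_l$. Let $\sqrt N\le D\le N$. Let $J\subset[n]$ have at most $D$ elements, where $J$ may depend on the centers but not on the labels.*

*Then, with high probability, there is $p\in[0,1]^N$ such that*
$$\sum_lp_ly_l=0,\qquad\frac1N\sum_l(1-p_l)\le C\sqrt{D/N},$$
*and the vector $\Delta=\frac1N\sum_lp_ly_l\bar\phi_l$ satisfies*
$$\Delta_j=0\quad(j\in J),\qquad\|\Delta\|^2\le\frac{V}{D}\,N^{-c_Kr^2}.$$

**Proof.** *Approximation by polynomials.* Choose $\alpha\in(0,1/K]$ with $2K\alpha\log(e+e/\alpha)\le1/2$. Put $q=\lfloor\alpha m\rfloor$ and $c_K=\alpha K/2$. The polynomials of degree at most $q$ on $\mathbb R^m$ form a space of dimension
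$$\binom{m+q}{q}\le(e+e/\alpha)^{\alpha m}\le\sqrt N.$$

Let $T\phi(g)=\mathbb E_{g'}\phi(x(g,g'))$, with $g'$ unconditioned. This Ornstein–Uhlenbeck operator multiplies the Hermite component of degree $k$ by $(1-r^2)^{k/2}$. Hence some vector-valued polynomial $\Pi$ of degree at most $q$ satisfies $\mathbb E\|T\phi(g)-\Pi(g)\|^2\le e^{-\alpha r^2m}V$.

The conditioned law of $g'$ has a density with variance at most $2e^{-m/2}$ relative to the Gaussian law. By Cauchy–Schwarz, $\mathbb E\|\bar\phi_l-T\phi(g_l)\|^2\le2e^{-m/2}V$. Therefore
$$\mathbb E\|\bar\phi_l-\Pi(g_l)\|^2\le6VN^{-2c_Kr^2}.$$
Let $E$ be the $N\times n$ matrix with rows $\bar\phi_l-\Pi(g_l)$. By Markov's inequality, $\|E\|_F^2\le VN^{1-c_Kr^2}$ with high probability.

*Choice of the weights.* Let $\mathcal L\subset\mathbb R^N$ be spanned by:

- the vectors $(P(g_l))_l$, for polynomials $P$ of degree at most $q$;
- the vectors $(\bar\phi_{l,j})_l$, for $j\in J$;
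- the leading $\lfloor D\rfloor$ left singular vectors of $E$.

This space has dimension at most $3D$ and is independent of the labels. Let $\operatorname{clip}$ denote truncation to $[-1,1]$. By linear programming duality and $(1-s)_+\ge1-\operatorname{clip}(s)$,
$$\max\Big\{\sum_lp_l:\ p\in[0,1]^N,\ (p_ly_l)_l\perp\mathcal L\Big\}=\min_{f\in\mathcal L}\sum_l(1-y_lf_l)_+\ge N-\sup_{f\in\mathcal L}\sum_ly_l\operatorname{clip}(f_l).$$

We have $\operatorname{clip}(s)=\int_0^1(\mathbf 1_{s>t}-\mathbf 1_{-s>t})\,dt$, and the sets $\{l:f_l>t\}$ have VC dimension at most $3D+1$. By (F3), the supremum has expectation at most $C\sqrt{DN}$. Changing one label changes it by at most $2$. By the bounded differences inequality, it is thus at most $C\sqrt{DN}$ with probability at least $1-e^{-D/2}$.

Take an optimal $p$. Orthogonality to $\mathcal L$ gives $\sum_lp_ly_l=0$, $\Delta_j=0$ on $J$, and $N\Delta=E^{\mathsf T}(p_ly_l)_l$. The remaining singular values of $E$ have squares at most $\|E\|_F^2/D$. Hence $N^2\|\Delta\|^2\le N\|E\|_F^2/D$. ∎

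## 4. Positivity on a Ball

### 4.1 A Riesz Product Inequality

The following deterministic statement produces the factor $d$.

**Theorem 10.** *Let $k\in\mathbb N$ satisfy $k\log(n+1)\le d/8$. Let $v_1,\dots,v_n\in\mathbb R^d$ satisfy $\|\sum_j\alpha_jv_j\|\ge\frac12\|\alpha\|$ for all $(2k+1)$-sparse $\alpha$. Let $\omega>0$ be such that $\varepsilon=e^{-\omega^2/16}\le1/(100n)$.*

*For real $u_j,s$ and standard Gaussian $z\in\mathbb R^d$, put*
$$\sigma_j(z)=\sigma(u_j+s\langle v_j,z\rangle),\qquad A_j=\big|\mathbb E\,\sigma_j(z)e^{\mathrm i\omega\langle v_j,z\rangle}\big|,\qquad B=\max_j\|\sigma_j\|_{L^2}.$$
*Suppose that $f=\tau+\sum_ja_j\sigma_j$ is nonnegative on $2\sqrt d\,\mathbb B_2^d$. Then, for every $t\in[0,1]^n$ with $\|t\|^2\le k/2$,*
$$\mathbb Ef(z)\ge\frac12\sum_j|a_j|t_jA_j-CB\big(n\varepsilon+e^{-d/8}\big)\|a\|_1,$$
*where $C$ is absolute.*

**Proof.** Put $e_j=\zeta_je^{\mathrm i\omega\langle v_j,z\rangle}$, where $|\zeta_j|=1$ is chosen so that $\mathbb E\sigma_je_j=-\operatorname{sign}(a_j)A_j$, with $\operatorname{sign}(0)=1$. Write $t^S=\prod_{j\in S}t_j$ and $e^S=\prod_{j\in S}e_j$, and define
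$$Q=\sum_{|S|\le k}t^Se^S,\qquad Z=\sum_{|S|\le k}(t^S)^2,\qquad Z_i=\sum_{|S|\le k-1,\ i\notin S}(t^S)^2.$$

We first note that $Z_i\ge Z/4$. Form a random set by including each $j$ independently with probability $t_j^2/(1+t_j^2)$. It omits $i$ with probability at least $1/2$. Independently, by Markov's inequality, it has at most $k-1$ other elements with probability at least $1/2$. Hence $Z_i\ge\frac14\prod_j(1+t_j^2)\ge Z/4$.

Expand $|Q|^2$ over pairs $(S,T)$, and let $U=S\triangle T$. Up to a unimodular constant, $e^S\overline{e^T}$ equals $e^{\mathrm i\omega\langle\xi,z\rangle}$, where $\xi=\sum_{j\in U}\pm v_j$. Since $\|\xi\|^2\ge|U|/4$, we have $|\mathbb Ee^S\overline{e^T}|\le\varepsilon^{|U|}$. If $U\not\subset\{i\}$, the hypothesis on the $v_j$ also gives
$$\operatorname{dist}^2(\xi,\mathbb Rv_i)\ge|U\setminus\{i\}|/4\ge|U|/8.$$
Integrating first over the component of $z$ orthogonal to $v_i$ yields $|\mathbb E\sigma_ie^S\overline{e^T}|\le B\varepsilon^{|U|}$.

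For fixed $U$, the sum of $t^St^T$ over all pairs with $S\triangle T=U$ is at most $2^{|U|}Z$. Moreover, $\sum_{U\ne\emptyset}(2\varepsilon)^{|U|}\le4n\varepsilon$. Keeping the terms $U=\emptyset$ and, in the second formula, $U=\{i\}$, we obtain
$$\big|\mathbb E|Q|^2-Z\big|\le4n\varepsilon Z,$$
$$\big|\mathbb E\sigma_i|Q|^2-Z\,\mathbb E\sigma_i+2\operatorname{sign}(a_i)t_iA_iZ_i\big|\le4n\varepsilon BZ.$$

By Cauchy–Schwarz, $|Q|^2\le(n+1)^kZ\le e^{d/8}Z$. By (F1), restricting these two expectations to $\|z\|\le2\sqrt d$ changes them by at most $e^{-3d/8}Z$ and $Be^{-d/8}Z$, respectively.

Let $\pi$ be the probability measure whose density relative to the Gaussian law is proportional to $|Q|^2\mathbf 1_{\|z\|\le2\sqrt d}$. Since $A_i\le B$, we have shown that
$$\int\sigma_i\,d\pi=\mathbb E\sigma_i-2\operatorname{sign}(a_i)t_iA_i\frac{Z_i}{Z}+O\big(B(n\varepsilon+e^{-d/8})\big).$$
The claim follows from $\int f\,d\pi\ge0$. ∎

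### 4.2 The Last Layer of a Deep Network

In this subsection, constants may depend on $r,\lambda,L$, but not on $K$. Let $h$ be the composition of the first $L-1$ layers in Theorem 7(iii), or the identity if $L=1$. Let $u_j(x)=\langle w_j,h(x)\rangle+b_j$ be the preactivations of the last layer.

**Lemma 11.** *For fixed $x,x'\in\mathbb R^d$,*
$$\mathbb E\,u_j(x)^4\le C(1+\|x\|^4),\qquad\mathbb E|u_j(x)-u_j(x')|^4\le C\|x-x'\|^4.$$
*If $\|x\|\le1$, then with probability at least $1-Ce^{-cm}$ we have $\|h(x)\|\le C$ and $\|h(x)-h(x')\|\ge c\|x-x'\|$.*

**Proof.** A layer of width $n'$ satisfies
$$\|\Phi(x)\|\le\sqrt{2/n'}\,\|Wx\|+\sqrt2\lambda,\qquad\|\Phi(x)-\Phi(x')\|\le\sqrt{2/n'}\,\|W(x-x')\|.$$
Iterating these inequalities gives the upper bounds, by Gaussian moments and (F1).

For the lower bound, use $|u-u'|=|\sigma(u)-\sigma(u')|+|\sigma(-u)-\sigma(-u')|$ and the symmetry of $(w,b)$. They show that the outputs of one unnormalized neuron at $x$ and $x'$ differ by at least $\|x-x'\|/2$ with probability at least $0.15$. By Chernoff's inequality, at least $n'/10$ neurons do so, except with probability $e^{-cn'}$. In that case $\|\Phi(x)-\Phi(x')\|\ge\|x-x'\|/5$. Now iterate. ∎

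Fix one center $c_l$ of norm at most $1/2$. Write $\nu=\nu_l$ and $[Y]=\int Y\,d\nu$. Probabilities and expectations below refer to the network.

Choose a nonzero Schwartz function $\Psi$ whose Fourier transform is even, nonnegative and supported in $\{1\le|\xi|\le2\}$. Scale it so that $\psi=\Psi''$ satisfies $|\psi|\le1$. Then $\int\sigma\psi=\Psi(0)>0$. For an integer $M\ge m$, put
$$\eta=M^{-12},\qquad e_j=\psi(u_j/\eta),\qquad A_j(M)=[\sigma(u_j)e_j].$$

**Proposition 12.** *There is $c_1\in(0,1]$ such that the following statements hold.*

*(a) There is a random variable $R\ge0$ with $\mathbb ER\le Cn^3e^{-cm}$ such that every $f=\tau+\sum_ja_j\sigma(u_j)$ that is nonnegative on $B_l$ satisfies*
$$[f]\ge\Big(\sum_ja_j^2A_j(M)^2\Big)^{1/2}-R\,(\|a\|_1+|\tau|).$$

*(b) For each $j$,*
$$\mathbb P\big(|A_j(M)|<M^{-35}\big)\le CM^{-c_1}+CM^{23}e^{-cm}.$$

**Proof.** By (F1), two independent samples from $\nu$ are at distance at least $r/4$, except with probability $Ce^{-cm}$. By Lemma 11, the same holds for their images under $h$, with $c$ in place of $r/4$.

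Let $Y$ be a real function of $x$ that may depend on the network, but not on the last-layer neuron $j$. Assume $\mathbb E[Y^4]\le C$, the bracket denoting the $\nu$-average. For $|\xi|\ge\sqrt m$, integration over $w_j$ and Cauchy–Schwarz give
$$\mathbb E\big|[Ye^{\mathrm i\xi u_j}]\big|^2=\mathbb E\iint Y(x)Y(x')e^{-\xi^2\|h(x)-h(x')\|^2/2}\,d\nu\,d\nu\le Ce^{-cm}.\tag{1}$$
Since $1/\eta\ge\sqrt m$, Fourier inversion yields $\mathbb E\big|[Ye_j]\big|\le Ce^{-cm}$.

*Proof of (a).* Let $R$ be the sum of the absolute values of all the quantities
$$[e_j],\qquad[\sigma(u_i)e_j]\ \ (i\ne j),\qquad[e_je_{j'}]\ \ (j\ne j'),\qquad[\sigma(u_i)e_je_{j'}]\ \ (j\ne j').$$
Each contains a factor $e_j$ or $e_{j'}$ whose index occurs only once, so $\mathbb ER\le Cn^3e^{-cm}$.

For $\|t\|\le1$, positivity of $f$ gives $\sum_jt_j^2[fe_j^2]\le[f]$. Consequently,
$$0\le\Big[f\Big(1-\sum_jt_je_j\Big)^2\Big]\le2[f]-2\sum_jt_ja_jA_j(M)+2R\,(\|a\|_1+|\tau|).$$
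Optimizing over $t$ proves (a).

*Proof of (b).* Write $u=u_j$. We may assume that $M$ is large and $e^{-m/2}\le M^{-23}$, since otherwise the claim is trivial.

*Step 1: both signs occur.* Draw $M$ independent points from $\nu$. Except with probability $CM^2e^{-cm}$, their images under $h$ are bounded by $C$ and are $c$-separated. By (F4), one of the points then has $u\ge1$, except with probability $CM^{-c}$.

On the other hand, if $\nu(u\ge1)<M^{-2}$, then with conditional probability at least $1/2$ none of the points has $u\ge1$. The same reasoning applies to $-u$. Thus
$$\nu(u\ge1)\ge M^{-2},\qquad\nu(u\le-1)\ge M^{-2},\tag{2}$$
except with probability $CM^{-c}+CM^2e^{-cm}$.

*Step 2: there is mass near the kink.* We use the Gaussian rotation argument of Maurey and Pisier. Let $g',g''$ be independent unconditioned Gaussians, and put
$$U(\theta)=u\big(x(g_l,\ g'\cos\theta+g''\sin\theta)\big),\qquad0\le\theta\le\pi/2.$$
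The argument of $u$ has the same law $\tilde\nu$ for every $\theta$. This law satisfies $\tilde\nu\ge\nu/2$ and is within $e^{-m/2}$ of $\nu$ in total variation.

The path $U$ is Lipschitz. By Lemma 11 and Fatou's lemma, $I=\mathbb E_{g',g''}\int|U'|^4\,d\theta$ has expectation at most $C$. So $I\le M$, except with probability $C/M$.

Under (2), the path runs from above $1$ to below $-1$ with probability at least $M^{-4}/4$. By Hölder's inequality,
$$\frac{\eta}{4M^4}\le\mathbb E_{g',g''}\int|U'|\mathbf 1_{|U|\le\eta/2}\,d\theta\le I^{1/4}\Big(\frac\pi2\,\tilde\nu(|u|\le\eta/2)\Big)^{3/4}.$$
It follows that $\nu(|u|\le\eta/2)\ge cM^{-22}$. For the tent function $T(s)=(1-|s|)_+$, we conclude that $[T(u/\eta)]\ge cM^{-22}$.

*Step 3: this mass is detected by $\psi$.* For $G\in\{T,\sigma\psi\}$, the Fourier transform $\hat G$ is integrable and Lipschitz. Split the integral
$$[G(u/\eta)]=\frac\eta{2\pi}\int\hat G(\eta\xi)\,[e^{\mathrm i\xi u}]\,d\xi$$
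at $|\xi|=\sqrt m$. By (1) and Markov's inequality, the outer part has modulus at most $M^{-23}$, except with probability $CM^{23}e^{-cm}$. In the inner part, replacing $\hat G(\eta\xi)$ by $\hat G(0)$ causes an error of at most $C\eta^2m\le CM^{-23}$.

The remaining integral is the same for both choices of $G$. Since $\int T=1$,
$$[(\sigma\psi)(u/\eta)]=\Psi(0)\,[T(u/\eta)]+O(M^{-23})\ge cM^{-22}.$$
Multiplying by $\eta$ gives $A_j(M)\ge cM^{-34}\ge M^{-35}$. ∎

## 5. Proof of the Main Result (Theorem 7)

Proposition 9 is always applied conditionally on the feature map.

**Part (i).** Let $\phi=F$ on $\mathbb R^m\cap\mathbb B_2^d$ and $\phi=0$ elsewhere. Take $D=N/\log N$ and $J=\emptyset$. If $(a,\tau)$ separates with margin $\mu$, then
$$\frac\mu2\le\frac1N\sum_lp_ly_l\big(\langle a,\bar\phi_l\rangle+\tau\big)=\langle a,\Delta\rangle\le\big(N^{-1-c_{48}r^2}\log N\big)^{1/2}.$$
This proves (i) for any $c\le c_{48}/3$.

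**Part (ii).** Put $\Lambda=\log(dN)$, so that $\Lambda\le2N^{1/20}$ and $n\le e^{2\Lambda}$. We may assume $n\le dN^{1+c_{48}r^2}\Lambda^{-11}$. Set
$$v_j=w_j/\sqrt d,\qquad s=r/4,\qquad\omega^2=160\Lambda,\qquad k=\lfloor c_0d/\Lambda\rfloor,$$
where $c_0$ is a small absolute constant. The assumption $d\ge C\log N$ ensures $k\ge1$ and $d\ge80\Lambda$. In the rest of this part, constants may depend on $r$ and $\lambda$.

By (F2), with high probability the hypotheses of Theorem 10 hold and all $\|v_j\|\in[1/2,2]$. By (F1), with high probability the projections of all $w_j$ to $\mathbb R^m$ have norm at most $C\sqrt\Lambda$. Fix such a layer.

For $x\in\mathbb R^m$, let $\phi_j(x)=\mathbb E\sigma_j(z)$ and $A_j(x)$ be the quantities of Theorem 10 with $u_j=\langle w_j,x\rangle+b_j$. We have $\|\sigma_j\|_{L^2}\le C\sqrt\Lambda(1+\|x\|)$, and therefore $V\le Cn\Lambda$.

*Step 1: the discrepancy is small.* Apply Proposition 9 with $D=N\Lambda^{-5}$ and $J=\emptyset$. This gives
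$$\frac1N\sum_l(1-p_l)\le C\Lambda^{-5/2},\qquad\|\Delta\|^2\le Cd\Lambda^{-5}.\tag{3}$$
All $|\bar\phi_{l,j}|$ are at most $C\sqrt\Lambda$. Hoeffding's inequality in the labels gives $\max_j|\frac1N\sum_ly_l\bar\phi_{l,j}|\le C\Lambda/\sqrt N$ with high probability. Together with the first part of (3), this yields
$$\|\Delta\|_\infty\le C\Lambda^{-2}.\tag{4}$$

*Step 2: every kink is visible.* Suppose $|\langle w_j,x\rangle|\le1$. Then $\theta=u_j/(s\|v_j\|)$ is bounded by a constant. With $\omega'=\omega\|v_j\|$, three integrations by parts give
$$\int_{-\theta}^\infty(z+\theta)\gamma(z)e^{\mathrm i\omega'z}\,dz=-\frac{\gamma(\theta)e^{-\mathrm i\omega'\theta}}{\omega'^2}+O(\omega^{-3}).$$
The coefficient $A_j(x)$ is $s\|v_j\|$ times the modulus of this integral, so $A_j(x)\ge c/\Lambda$.

For fixed $j$, the variables $\nu_l(|\langle w_j,x\rangle|\le1)$ are independent in $l$. Their mean is at least $c\Lambda^{-1/2}$, because $x(g,g')$ has the law of $g/(4\sqrt m)$ and conditioning changes probabilities by at most $e^{-m/2}$. By Hoeffding's inequality, their average over $l$ is at least $c\Lambda^{-1/2}$ for every $j$, except with probability $ne^{-cN/\Lambda}$. Using (3), we obtain
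$$\frac1N\sum_lp_l\int A_j\,d\nu_l\ge\kappa:=c\Lambda^{-3/2}\qquad\text{for all }j.\tag{5}$$

*Step 3: conclusion.* Put $\varepsilon'=e^{-5\Lambda}$ and $t_j=4(|\Delta_j|+\varepsilon')/\kappa$. By (3) and (4),
$$\|t\|_\infty\le C\Lambda^{-1/2}\le1,\qquad\|t\|^2\le Cd\Lambda^{-2}\le k/2.$$

Suppose that $f=\tau+\sum_ja_j\sigma(\langle w_j,\cdot\rangle+b_j)$ separates the configuration. If $x\in\operatorname{supp}\nu_l$ and $\|z\|\le2\sqrt d$, then $x+sz/\sqrt d\in B_l$. Theorem 10 therefore applies to $z\mapsto y_lf(x+sz/\sqrt d)$ and gives
$$y_l\big(\tau+\langle a,\phi(x)\rangle\big)\ge\frac12\sum_j|a_j|t_jA_j(x)-\varepsilon'\|a\|_1.$$
Integrate against $p_l\nu_l/N$ and sum over $l$. By (5),
$$\langle a,\Delta\rangle\ge2\sum_j|a_j||\Delta_j|+\varepsilon'\|a\|_1.$$
This forces $a=0$, which is impossible because both labels occur.

**Part (iii).** We choose the parameters in the following order. Let $M_1=\lceil N^{4/c_1}\rceil$. Take $K$ so large that $M_1^{35}e^{-cm}\le N^{-10}$, with $c$ from Proposition 12. Then put
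$$\beta=c_Kr^2/100,\qquad M_2=\lceil N^\beta\rceil,\qquad c'=c_1\beta/3.$$
In particular, $n\le N^2$. Let $\phi_j=\sigma(u_j)$, and let $A_{jl}(M)$ be the coefficient of Proposition 12 for the $l$-th ball. Let $J$ be the set of $j$ such that $|A_{jl}(M_2)|<M_2^{-35}$ for at least half of the indices $l$.

Lemma 11, Proposition 12, Markov's inequality and union bounds show that the following hold with high probability:

- $|A_{jl}(M_1)|\ge M_1^{-35}$ and $\bar\phi_{l,j}\le N$ for all $j,l$;
- $R\le M_1^{-35}/(4N^2)$ for every ball and both values of $M$;
- $V\le n\log N$;
- $|J|\le N/\log N$, since $\mathbb E|J|\le CnN^{-c_1\beta}$.

Suppose that $f=\tau+\langle a,\phi\rangle$ separates, and put $f_l=y_l\int f\,d\nu_l>0$. Since both labels occur, $|\tau|\le N\|a\|_1$. The error term in Proposition 12(a) is therefore at most $\frac12M_1^{-35}\|a\|$.

With $M=M_1$, that proposition gives $f_l\ge\frac12M_1^{-35}\|a\|$. The error term is thus at most $f_l$, and applying the proposition with $M=M_2$ gives
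$$2f_l\ge\Big(\sum_ja_j^2A_{jl}(M_2)^2\Big)^{1/2}.\tag{6}$$

Apply Proposition 9 with this $J$ and $D=N/\log N$. Let $a'$ be $a$ with its coordinates in $J$ set to zero. Then
$$0<\frac1N\sum_lp_lf_l=\langle a',\Delta\rangle\le\|a'\|\,N^{(c'-c_Kr^2)/2}\log N\le\|a'\|N^{-49\beta}.\tag{7}$$
In particular, $a'\ne0$.

Let $\chi_{jl}$ be the indicator of $|A_{jl}(M_2)|\ge M_2^{-35}$. By (6),
$$2f_l\ge M_2^{-35}\|a'\|^{-1}\sum_{j\notin J}a_j^2\chi_{jl}.$$
For $j\notin J$, we have $\sum_lp_l\chi_{jl}\ge N/2-\sum_l(1-p_l)\ge N/4$. Hence $\frac1N\sum_lp_lf_l\ge M_2^{-35}\|a'\|/8$, which contradicts (7). ∎

## 6. Proofs of the Results from the Introduction

### 6.1 Proof of Theorems 3, 4(ii), and 5

By Fubini's theorem, each part of Theorem 7 yields a deterministic $(N,r,1/10)$-configuration for which its conclusion holds with high probability over the map. This proves Theorems 3 and 5. For Theorem 4(ii), take $c$ to be at most one thirteenth of the constant in Theorem 7, and use $\log^{11}(dN)\le2^{11}N^{11cr^2}$. ∎

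### 6.2 Proof of Theorem 4(i)

Constants now depend on $\delta$ and $\lambda$. High Hermite degrees distinguish different directions. The next lemma shows that bounded biases also distinguish different norms.

Let $h_k$ be the orthonormal Hermite polynomials, and put $H_k(s,b)=\mathbb E\,\sigma(sZ+b)h_k(Z)$ for standard normal $Z$.

**Lemma 13.** *Let $G\in C_c^\infty(0,\infty)$ and $\varepsilon>0$. There are $k_0$ and $C_\varepsilon$ such that, for each $k\ge k_0$, some function $\alpha$ supported in $[-\lambda,\lambda]$ satisfies $|\alpha|\le C_\varepsilon k^2$ and*
$$\Big|\int\alpha(b)H_k(s,b)\,db-G(s)\Big|\le\varepsilon\min\{s,s^3\}\qquad(s>0).$$

**Proof.** Gaussian integration by parts gives $H_k(s,b)=s\gamma^{(k-2)}(b/s)/\sqrt{k!}$. Let $\operatorname{cs}$ denote cosine for even $k$ and sine for odd $k$. Differentiating $\gamma(t)=(2\pi)^{-1/2}\mathbb Ee^{\mathrm iZt}$ yields
$$H_k(s,b)=c_k\,s\,\mathbb E\operatorname{cs}(\sqrt kR_kb/s),\qquad|c_k|=\frac{\mathbb E|Z|^{k-2}}{\sqrt{2\pi k!}}\asymp k^{-5/4}.$$
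Here $R_k>0$, and $kR_k^2$ is chi-squared with $k-1$ degrees of freedom.

Extend $F(u)=uG(1/u)$ from $u>0$ to a Schwartz function with the parity of $k$. By smoothly truncating its Fourier transform, we find $a\in C_c^\infty(\mathbb R)$ such that $F_0(u)=\int a(\beta)\operatorname{cs}(\beta u)\,d\beta$ satisfies $\sup_u(1+u^2)|F(u)-F_0(u)|\le\varepsilon/2$. The function $a$ depends on $k$ only through its parity.

For large $k$, the function $\alpha(b)=\sqrt k\,a(\sqrt kb)/c_k$ has the required support and size, and
$$\int\alpha(b)H_k(s,b)\,db=s\,\mathbb EF_0(R_k/s).$$
Every Schwartz function $H$ satisfies $|H(Ru)-H(u)|\le C_H|\log R|$. Applying this to $F_0(u)$ and $u^2F_0(u)$ gives
$$\sup_u(1+u^2)\,|\mathbb EF_0(R_ku)-F_0(u)|\le C_\varepsilon\,\mathbb E\big(|\log R_k|+|R_k^{-2}-1|\big)\longrightarrow0.$$
Since $G(s)=sF(1/s)$, the total error is at most $\varepsilon s/(1+s^{-2})$ for large $k$. ∎

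**Proposition 14.** *Let $P$ and $Q$ be probability measures on the two classes of an $(N,r,\delta)$-configuration with $0<r\le\delta^2/8$. For a random neuron $(w,b)$ and large $N$,*
$$\mathcal E^2:=\mathbb E\Big(\int\sigma(\langle w,x\rangle+b)\,d(P-Q)(x)\Big)^2\ge N^{-1-65r^2/\delta^4}.$$

**Proof.** Write $\hat x=x/\|x\|$. The integrals below omit the origin, which contributes only to Hermite degree zero. Since $\mathbb Eh_k(\langle w,\hat x\rangle)h_k(\langle w,\hat x'\rangle)=\langle\hat x,\hat x'\rangle^k$, projection onto degree $k\ge2$ gives
$$\mathbb E_b\Big\|\int H_k(\|x\|,b)\,\hat x^{\otimes k}\,d(P-Q)\Big\|^2\le\mathcal E^2.\tag{8}$$

Put $t=8\delta^{-2}\log N$ and $\pi_k=e^{-t}t^k/k!$. Consider the positive semidefinite kernel
$$\Gamma(x,x')=e^{-t\|\hat x-\hat x'\|^2/2}=\sum_k\pi_k\langle\hat x,\hat x'\rangle^k,$$
and the seminorm $\|\rho\|_\Gamma^2=\iint\Gamma\,d\rho\,d\rho$. It is monotone on positive measures, because $\Gamma\ge0$.

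*Selecting a shell.* Choose a smooth $\chi\ge0$, compactly supported in $(-1,1)$, whose integer translates sum to one. Put $G(s)=\chi(8\delta^{-1}\log s)$, $s_j=e^{-j\delta/8}$ and $G_j(s)=G(s/s_j)$. Then $\sum_{j\ge0}G_j=1$ on $(0,1]$, and each $G_j$ is supported in an interval of length at most $\delta/2$.

Let $P_j=G_j(\|x\|)P$, $Q_j=G_j(\|x\|)Q$ and $\beta_j=\|P_j+Q_j\|_\Gamma$. Fix an index $j$ attaining $S=\max_is_i^2\beta_i$.

One class, say $\mathcal X^+$, lies in $\{\|x\|\ge\delta/2\}$. Partition it into at most $N$ sets of diameter at most $2r$. We use the identity
$$\|x-x'\|^2=(\|x\|-\|x'\|)^2+\|x\|\|x'\|\,\|\hat x-\hat x'\|^2.\tag{9}$$
It shows that $\Gamma\ge N^{-64r^2/\delta^4}$ within each part, so $\|P\|_\Gamma^2\ge N^{-1-64r^2/\delta^4}$. Only shells with $s_i\ge\delta/4$ meet $\mathcal X^+$, so $\|P\|_\Gamma\le CS$. Hence
$$\beta_j^2\ge S^2\ge cN^{-1-64r^2/\delta^4}\ge cN^{-2}.\tag{10}$$

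For points of opposite classes in the $j$-th shell, (9) gives $\|\hat x-\hat x'\|^2\ge3\delta^2/4$, and thus $\Gamma\le N^{-3}$. Therefore
$$\|P_j-Q_j\|_\Gamma^2\ge\beta_j^2-4N^{-3}.\tag{11}$$

*Isolating the shell.* Apply Lemma 13 to $G$, and replace $\alpha(b)$ by $s_j^{-2}\alpha(b/s_j)$. By (8) and the homogeneity of $H_k$, for $k\ge k_0$ we obtain functions $G_{j,k}$ with
$$\Big\|\int G_{j,k}(\|x\|)\,\hat x^{\otimes k}\,d(P-Q)\Big\|\le C_\varepsilon k^2s_j^{-2}\mathcal E,$$
$$|G_{j,k}(s)-G_j(s)|\le e(s):=\varepsilon\min\{s/s_j,(s/s_j)^3\}.$$

Let $\rho=e(\|x\|)(P+Q)$. We have $\sum_k\pi_k|\langle\hat x,\hat x'\rangle|^k\le\Gamma(x,x')+\Gamma(x,-x')$. By Cauchy–Schwarz for $\Gamma$, it follows that
$$\sum_{k\ge k_0}\pi_k\Big\|\int(G_{j,k}-G_j)(\|x\|)\,\hat x^{\otimes k}\,d(P-Q)\Big\|^2\le2\|\rho\|_\Gamma^2.$$
By the choice of $j$,
$$\|\rho\|_\Gamma\le C\varepsilon\sum_i\min\Big\{\frac{s_i}{s_j},\frac{s_i^3}{s_j^3}\Big\}\beta_i\le C\varepsilon\beta_j\sum_i\min\Big\{\frac{s_j}{s_i},\frac{s_i}{s_j}\Big\}\le C\varepsilon\beta_j,$$
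where $C$ does not depend on $\varepsilon$.

For large $N$, we also have $\sum_{k<k_0}\pi_k\le N^{-3}$ and $\sum_k\pi_kk^4\le Ct^4$. Altogether,
$$\|P_j-Q_j\|_\Gamma^2\le4N^{-3}+C_\varepsilon t^4s_j^{-4}\mathcal E^2+C\varepsilon^2\beta_j^2.$$
Choose $\varepsilon$ with $C\varepsilon^2\le1/2$. By (10) and (11), $\mathcal E^2\ge cS^2/t^4$, which implies the claim for large $N$. ∎

**Proof of Theorem 4(i).** Put $\mu^2=N^{-1-65r^2/\delta^4}$. The functions $(w,b)\mapsto\int\sigma(\langle w,x\rangle+b)\,d(P-Q)$ form a convex subset of $L^2$. By Proposition 14, all have norm at least $\mu$. Normalizing the element of least norm in its closure gives a function $a(w,b)$ with $\|a\|_{L^2}=1$ and
$$\mathbb E\,a(w,b)\big(\sigma(\langle w,x^+\rangle+b)-\sigma(\langle w,x^-\rangle+b)\big)\ge\mu\qquad(x^\pm\in\mathcal X^\pm).$$
Set $a$ to zero where $\|w\|>R:=2\sqrt d+C\sqrt{\log N}$. By (F1) and Cauchy–Schwarz, the inequality remains true with $\mu/2$.

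Let $a_i=a(w_i,b_i)$. Let $Y$ be the largest deviation, over $x\in\mathbb B_2^d$, of
$$\frac1n\sum_ia_i\big(\sigma(\langle w_i,x\rangle+b_i)-\sigma(b_i)\big)$$
from its mean. Symmetrization with independent signs $\epsilon_i$ and the contraction principle (Ledoux and Talagrand, 1991, Thm. 4.12) give
$$\mathbb EY\le\frac4n\,\mathbb E\Big\|\sum_i\epsilon_ia_iw_i\Big\|\le\frac{4R}{\sqrt n}=o(\mu).$$

With high probability, therefore, $Y\le\mu/8$ and $\sum_ia_i^2\le n\log N$. The unit vector in the direction of $(a_i)_i$ then has inner product at least $\mu/(4\sqrt{\log N})$ with every $\Phi(x^+)-\Phi(x^-)$. A suitable offset gives margin $\mu/(8\sqrt{\log N})\ge N^{-1/2-33r^2/\delta^4}$. ∎
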